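# A short convergence proof for nonsecant $BFGS$-type methods under Powell's condition

Claude

*Autonomous unpublished manuscript*

**Summary.** Di Fiore, Fanelli, Lepore and Zellini proved that their nonsecant $BFGS$-type methods, with Armijo–Wolfe steps, drive a subsequence of the gradients of a lower bounded $C^1$ function to zero. They assume that Powell's ratios $\|\mathbf y_k\|^2/\mathbf y_k^T\mathbf s_k$ are bounded, and that the matrix updated in place of $B_k$ has no larger trace and no smaller determinant than $B_k$. In this paper a simpler proof is given under the same hypotheses. It discards the negative term of the trace recursion and needs no potential function. Under the same assumptions on the function, the steps and the ratios, the argument also covers the *secant* $\mathcal LQN$ methods, where $\mathcal L$ is the algebra of all matrices diagonalized by a given unitary transform and has a real basis.

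*Mathematics Subject Classification:* 65K10, 90C53

## 1 Introduction

In this paper we reconsider the global convergence of the quasi-Newton methods proposed in [7] for minimizing a function $f:\mathbb R^n\to\mathbb R$. These methods apply the $BFGS$ formula to a substitute $\tilde B_k$ of the current Hessian approximation $B_k$. The search direction is computed from $\tilde B_k$ in the *nonsecant* ($\mathcal{NS}$) version and from $B_k$ in the *secant* ($\mathcal S$) version. In the $\mathcal LQN$ methods, $\tilde B_k$ is the projection of $B_k$ on a matrix algebra $\mathcal L$.

The main result of [7] is its Theorem 3.2, specialized to $\mathcal{NS}$ $\mathcal LQN$ in its Theorem 5.3. It extends Powell's theorem on $BFGS$ [12] to the $\mathcal{NS}$ methods with $\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k$ and $\det\tilde B_k\ge\det B_k$. Write $\mathbf g_k$ for the gradients, $\mathbf y_k$ for their differences, $\mathbf s_k$ for the steps and $\lambda_k$ for the step lengths. The proofs known to us all depend on the last term of the identity

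$$\operatorname{tr}B_{k+1}=\operatorname{tr}\tilde B_k+\frac{\|\mathbf y_k\|^2}{\mathbf y_k^T\mathbf s_k}-q_k,\qquad q_k=\frac{\|\tilde B_k\mathbf s_k\|^2}{\mathbf s_k^T\tilde B_k\mathbf s_k}.\tag{1.1}$$

In Powell's argument, followed in [6], [7], one bounds first the sum and then the product of the $q_k$. This product is multiplied by a second one, coming from the determinants, in order to eliminate the step lengths.

The shortest earlier argument we know uses the function $\psi(B)=\operatorname{tr}B-\log\det B$ of Byrd and Nocedal [3]; see [10], [11] and the concise recent version of Ding, Jin, Yang and Zhou [8]. It applies to $\mathcal{NS}$ because $\psi(\tilde B_k)\le\psi(B_k)$. There one bounds $\psi$ from below and computes its increment. One then expresses the product of $q_k$ and the determinant ratio through the gradient, and eliminates $q_k$ by a logarithmic inequality before summing.

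We show that *no analysis of $q_k$ is needed*: the inequality $q_k\ge0$ is enough. When Powell's ratios are bounded it says that the eigenvalues grow at most linearly. The two line search conditions then give, respectively,

$$\sum_k\frac{\lambda_k}{k+1}\,\|\mathbf g_k\|^2<\infty\qquad\text{and}\qquad\sum_k\frac{\lambda_k}{k+1}=\infty,$$

and the theorem follows as for a gradient method. Thus the potential, its lower bound and the coupling of the two recursions all disappear. On the other hand, $\psi$ also yields explicit complexity bounds [8], [10]. These are not part of the theorem of [7] and are not recovered here.

The separate ingredients are classical. The linear bound on the trace and the resulting bound on the determinant are Powell's [12]. A lower bound on the product of the step lengths is used by Byrd, Nocedal and Yuan [4], who combine it with estimates of $q_k$. The idea that linear growth is harmless, because the harmonic series diverges, is familiar from trust region methods [13] and conjugate gradient methods [1]. Our contribution is the observation that these ingredients suffice.

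The simplification has a further consequence. The proof in [7] recovers the gradient from $q_k$ through the vector identity $\tilde B_k\mathbf s_k=-\lambda_k\mathbf g_k$, and for this reason it does not cover the $\mathcal S$ methods, which perform better in the experiments. Convergence of $\mathcal S$ methods was later obtained in [5], [6] under an additional condition relating $\tilde B_k\mathbf s_k$ to $B_k\mathbf s_k$, enforced by changing the algebra at each step. In Sect. 4, still assuming bounded Powell ratios, we prove it for $\mathcal S$ $\mathcal LQN$ without the additional condition. We are not aware of an earlier proof of this fact.

## 2 The $BFGS$-type scheme

In this section we fix the notation and verify the properties of the updating formula used below. By *pd* we mean real symmetric positive definite, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

Throughout, $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and bounded below, and $\mathbf g_k=\nabla f(\mathbf x_k)$. Set

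$$\Phi(A,\mathbf s,\mathbf y)=A+\frac{\mathbf y\mathbf y^T}{\mathbf y^T\mathbf s}-\frac{A\mathbf s\mathbf s^TA}{\mathbf s^TA\mathbf s}.$$

Starting from any $\mathbf x_0\in\mathbb R^n$ and any pd matrix $B_0$, the methods of [7] perform, for $k=0,1,\ldots$, the operations

$$\left\{\begin{array}{l}
\text{choose a pd matrix }\tilde B_k\\[2pt]
\mathbf d_k=-\tilde B_k^{-1}\mathbf g_k\ \ (\mathcal{NS})\qquad\text{or}\qquad\mathbf d_k=-B_k^{-1}\mathbf g_k\ \ (\mathcal S)\\[2pt]
\mathbf s_k=\lambda_k\mathbf d_k,\quad\mathbf x_{k+1}=\mathbf x_k+\mathbf s_k,\quad\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k\\[2pt]
B_{k+1}=\Phi(\tilde B_k,\mathbf s_k,\mathbf y_k).
\end{array}\right.\tag{2.1}$$

For fixed $0<c_1<c_2<1$, the step length $\lambda_k>0$ is required to satisfy the Armijo–Wolfe conditions (called $AG$ in [7]), which we write as

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge c_1(-\mathbf g_k^T\mathbf s_k),\tag{2.2}$$

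$$\mathbf y_k^T\mathbf s_k\ge(1-c_2)(-\mathbf g_k^T\mathbf s_k).\tag{2.3}$$

The iteration stops if it reaches a stationary point. As in [7], we consider the remaining case, in which $\mathbf g_k\ne\mathbf 0$ for all $k$.

The next proposition is standard. For completeness we prove it, using the product form of the update [2].

**Proposition 2.1.** *If $A$ is pd and $\mathbf y^T\mathbf s>0$, then $\Phi=\Phi(A,\mathbf s,\mathbf y)$ is pd and*

$$\operatorname{tr}\Phi\le\operatorname{tr}A+\frac{\|\mathbf y\|^2}{\mathbf y^T\mathbf s},\qquad\det\Phi=\frac{\mathbf y^T\mathbf s}{\mathbf s^TA\mathbf s}\,\det A.$$

*Proof.* The matrix subtracted in $\Phi$ is positive semidefinite, which gives the inequality. Put $a=\mathbf s^TA\mathbf s$, $b=\mathbf y^T\mathbf s$, $P=I-\mathbf s\mathbf s^TA/a$ and $E=P+\mathbf s\mathbf y^T/\sqrt{ab}$. Since $\mathbf s^TAP=\mathbf 0^T$, we have $E^TAE=P^TAP+\mathbf y\mathbf y^T/b=\Phi$. Moreover $E=I+\mathbf s\mathbf w^T$ with $\mathbf w=\mathbf y/\sqrt{ab}-A\mathbf s/a$, so $\det E=1+\mathbf w^T\mathbf s=\sqrt{b/a}\neq0$. The other two assertions follow. □

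By induction, every $\mathbf d_k$ is a descent direction, so an admissible $\lambda_k$ exists [11, Lemma 3.1]. Then $f(\mathbf x_{k+1})<f(\mathbf x_k)$, $\mathbf y_k^T\mathbf s_k>0$, and $B_{k+1}$ is pd. In particular the iterates stay in the level set $\mathcal I_0=\{\mathbf x:f(\mathbf x)\le f(\mathbf x_0)\}$.

## 3 Global convergence of the $\mathcal{NS}$ methods

In this section we prove Theorem 3.2 of [7], followed by its consequences for bounded level sets and for convex functions.

**Theorem 3.1.** *Consider the $\mathcal{NS}$ algorithm* (2.1)–(2.3). *Assume that, for all $k$,*

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\qquad\det\tilde B_k\ge\det B_k,\tag{3.1}$$

*and that, for some $M>0$ and all $k$,*

$$\frac{\|\mathbf y_k\|^2}{\mathbf y_k^T\mathbf s_k}\le M.\tag{3.2}$$

*Then $\liminf\|\mathbf g_k\|=0$.*

*Proof.* By Proposition 2.1, $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+M$. The norm of a pd matrix is at most its trace, so with $C=\max\{\operatorname{tr}B_0,M\}$ we have

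$$\|B_k\|,\ \|\tilde B_k\|\le C(k+1).\tag{3.3}$$

Hence (2.2) gives

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ \ge\ c_1\lambda_k\,\mathbf g_k^T\tilde B_k^{-1}\mathbf g_k\ \ge\ \frac{c_1}{C}\,\frac{\lambda_k}{k+1}\,\|\mathbf g_k\|^2.\tag{3.4}$$

The left hand sides have a finite sum, so it suffices to show that $\sum\lambda_k/(k+1)$ diverges.

Since $\mathbf s_k^T\tilde B_k\mathbf s_k=\lambda_k(-\mathbf g_k^T\mathbf s_k)$, condition (2.3), Proposition 2.1 and (3.1) give, with $\gamma=1-c_2$,

$$\lambda_k\ \ge\ \gamma\,\frac{\mathbf s_k^T\tilde B_k\mathbf s_k}{\mathbf y_k^T\mathbf s_k}\ \ge\ \gamma\,\frac{\det B_k}{\det B_{k+1}}.\tag{3.5}$$

For fixed $m$, the arithmetic–geometric mean inequality, (3.5) and (3.3) now yield

$$\sum_{k=m}^{m+N-1}\frac{\lambda_k}{k+1}\ \ge\ \frac{N}{m+N}\Bigg(\prod_{k=m}^{m+N-1}\lambda_k\Bigg)^{1/N}\ \ge\ \frac{\gamma N}{m+N}\left(\frac{\det B_m}{C^n(m+N+1)^n}\right)^{1/N}.\tag{3.6}$$

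The right hand side tends to $\gamma$ as $N\to\infty$. Thus every tail of the series is at least $\gamma>0$, and the series diverges. □

Notice that the trace condition served only to obtain (3.3). Since $\|B_{k+1}\|\le\|\tilde B_k\|+M$ by (3.2), the theorem and its proof remain valid if that condition is replaced by $\|\tilde B_k\|=O(k)$.

Corollaries 3.3 and 3.5 of [7] follow by the usual arguments (cf. [6], [7]), which we include.

**Corollary 3.2.** *Consider the $\mathcal{NS}$ algorithm* (2.1)–(2.3). *Assume* (3.1), *and let $\mathcal I_0$ be bounded.*

i) *If* (3.2) *holds, then $\{\mathbf x_k\}$ has a limit point $\mathbf x_*$ with $\nabla f(\mathbf x_*)=\mathbf 0$, and $f(\mathbf x_k)\to f(\mathbf x_*)$.*

ii) *If $\mathcal I_0$ is convex and $f$ is convex and twice continuously differentiable in $\mathcal I_0$, then* (3.2) *holds and $f(\mathbf x_k)\to\min_{\mathbb R^n}f$.*

*Proof.* i) By Theorem 3.1 the gradients tend to zero along a subsequence. As $\mathcal I_0$ is compact, along a further subsequence the iterates converge to a point $\mathbf x_*$, which is stationary by continuity. The monotone sequence $\{f(\mathbf x_k)\}$ then has the limit $f(\mathbf x_*)$.

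ii) The convex set $\mathcal I_0$ has $\mathbf x_1$ as an interior point, so it is the closure of its interior. By convexity, continuity and compactness, the eigenvalues of $\nabla^2f$ on $\mathcal I_0$ therefore lie in some interval $[0,M]$. So do those of $G_k=\int_0^1\nabla^2f(\mathbf x_k+t\mathbf s_k)\,dt$. Since $\mathbf y_k=G_k\mathbf s_k$,

$$\|\mathbf y_k\|^2=\mathbf s_k^TG_k^2\mathbf s_k\le M\,\mathbf s_k^TG_k\mathbf s_k=M\,\mathbf y_k^T\mathbf s_k.$$

Thus i) applies. By convexity the stationary point $\mathbf x_*$ minimizes $f$ in $\mathcal I_0$, and hence in $\mathbb R^n$. □

## 4 Convergence of the $\mathcal{NS}$ and $\mathcal S$ $\mathcal LQN$ methods

In this section we deduce Theorem 5.3 of [7] and extend it to the secant case. Let $U$ be an $n\times n$ unitary matrix, and let

$$\mathcal L=\{UDU^*:\ D\text{ complex diagonal}\}.\tag{4.1}$$

As in [7], we assume that $\mathcal L$ is spanned by real matrices. Denote by $\mathcal L_B$ the unique element of $\mathcal L$ nearest to $B$ in the Frobenius norm. The $\mathcal LQN$ methods are the algorithms (2.1)–(2.3) with $\tilde B_k=\mathcal L_{B_k}$.

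In the following proposition, (4.2) is known from [7]. Inequality (4.3) is needed only for the $\mathcal S$ methods. It rests on a classical way of bounding the least eigenvalue by means of the trace and the determinant (cf. [9]).

**Proposition 4.1.** *Let $\mathcal L$ in* (4.1) *be spanned by real matrices, and let $B$ be pd. Then $\mathcal L_B$ is pd,*

$$\operatorname{tr}\mathcal L_B=\operatorname{tr}B,\qquad\det\mathcal L_B\ge\det B,\tag{4.2}$$

*and, for every nonzero $\mathbf s\in\mathbb R^n$,*

$$\frac{\mathbf s^TB\mathbf s}{\mathbf s^T\mathcal L_B\mathbf s}\ \ge\ \frac1e\,\frac{\det B}{\det\mathcal L_B}.\tag{4.3}$$

*Proof.* The Frobenius norm is unitarily invariant, so $\mathcal L_B=UDU^*$, where $D$ is the diagonal part of $U^*BU$. Thus $\mathcal L_B$ is Hermitian positive definite and has the same trace as $B$. Its entrywise conjugate belongs to $\mathcal L$ and is equally close to $B$, so $\mathcal L_B$ is real by uniqueness.

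Let $0<\mu_1\le\cdots\le\mu_n$ be the eigenvalues of $\mathcal L_B^{-1/2}B\mathcal L_B^{-1/2}$. Their product is $\det B/\det\mathcal L_B$, and their sum is $\operatorname{tr}(D^{-1}U^*BU)=n$. From $t\le e^{t-1}$ we obtain

$$\mu_1\mu_2\cdots\mu_n\le1,\qquad\mu_2\cdots\mu_n\le e^{1-\mu_1}<e.$$

The first inequality completes (4.2). The second gives (4.3), whose left hand side is at least $\mu_1$. □

**Theorem 4.2.** *Let $\mathcal L$ in* (4.1) *be spanned by real matrices, and consider either the $\mathcal{NS}$ or the $\mathcal S$ algorithm* (2.1)–(2.3) *with $\tilde B_k=\mathcal L_{B_k}$. If* (3.2) *holds, then $\liminf\|\mathbf g_k\|=0$. Moreover, if $\mathcal I_0$ is bounded, statements* i) *and* ii) *of Corollary 3.2 hold for both algorithms.*

*Proof.* By (4.2) the conditions (3.1) are satisfied, so the $\mathcal{NS}$ case is contained in Sect. 3.

In the $\mathcal S$ case, assume (3.2). Then (3.3) holds as before, and so does (3.4), with $B_k^{-1}$ in place of $\tilde B_k^{-1}$. Now $\mathbf s_k^TB_k\mathbf s_k=\lambda_k(-\mathbf g_k^T\mathbf s_k)$, so (2.3), (4.3) and Proposition 2.1 give

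$$\lambda_k\ \ge\ (1-c_2)\,\frac{\mathbf s_k^TB_k\mathbf s_k}{\mathbf y_k^T\mathbf s_k}\ \ge\ \frac{1-c_2}{e}\,\frac{\mathbf s_k^T\tilde B_k\mathbf s_k}{\mathbf y_k^T\mathbf s_k}\,\frac{\det B_k}{\det\tilde B_k}\ =\ \frac{1-c_2}{e}\,\frac{\det B_k}{\det B_{k+1}}.$$

Hence (3.6) holds with $\gamma=(1-c_2)/e$. The series $\sum\lambda_k/(k+1)$ diverges, and $\liminf\|\mathbf g_k\|=0$.

Finally, the proof of Corollary 3.2 uses only two facts about the algorithm: $f(\mathbf x_k)$ decreases, and (3.2) implies $\liminf\|\mathbf g_k\|=0$. It therefore applies to $\mathcal S$ as well. □

None of the constants above depends on $U$. Theorem 4.2 thus remains true when a different algebra (4.1), spanned by real matrices, is chosen at each step by an arbitrary rule.
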